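\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\lp}{\underline{\pi}}

\title{\textbf{Investment, consumption and annuitization post-retirement: a minimum equity share for all convex losses}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a retiree without a bequest motive whose resources more than cover a minimum income guarantee. She invests in a Black--Scholes market and may buy irreversible level life annuities at any time. The force of mortality $\nu_t$ is deterministic and nondecreasing, and she discounts with the interest and mortality rates that price the annuities. We prove that, for every convex nonincreasing loss, an optimal plan holds at least the fraction $\min\{L,2\nu_t/(\mu-r)\}$ of the unannuitized fund in the risky asset, as long as the fund cannot buy the target income. Here $\mu-r$ is the equity premium and $L$ is the leverage limit.

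The bound follows from a dominance theorem. If annuitization is compulsory at some age, each plan is dominated, for all such losses at once, by a possibly randomized plan that obeys the bound. An arbitrarily small additional capital is used if the given plan reinvests annuity payments.

For $L=\infty$, Lipschitz mortality and a compulsory annuitization age, we prove two further results. Among plans without reinvestment, the bound cannot be raised on any age interval. When the whole fund must be annuitized at once and the loss has a target, there is an optimal plan whose share exceeds the bound and tends to it at a voluntary deferred purchase.
\end{abstract}

\section{Introduction}
This work concerns a member of a defined contribution plan who, after retirement, chooses her investments, her consumption and the dates at which she buys life annuities, subject to a minimum guarantee on her income. Money left in the fund can earn the equity premium $\mu-r$, but it forgoes the mortality credit $\nu_t$. We ask which ways of running the fund can be justified by some attitude to risk.

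A comparison of expected returns suggests that the share $\pi_t$ of the fund in the risky asset should be at least $\nu_t/(\mu-r)$. We show that twice this share is needed, up to the leverage limit $L$:
\begin{align}
\pi_t\;\geq\;\min\Big\{L,\frac{2\nu_t}{\mu-r}\Big\}.\label{rule}
\end{align}
The bound does not depend on the loss function, the guarantee, the size of the fund or the volatility. We assume a Black--Scholes market, nondecreasing deterministic mortality, no bequest motive, and discounting at the rates that price the annuities. When there is a last date for annuitization, we construct from any plan a single plan that obeys (\ref{rule}), keeps the guarantee, and is at least as good for every convex nonincreasing loss (Theorem \ref{main}). It uses an arbitrarily small additional capital if the given plan reinvests annuity payments. It follows, with or without a last date, that an optimal plan obeys (\ref{rule}) until the fund can buy the target income (Corollary \ref{optimal}). In particular, a retiree who cannot borrow and is short of her target holds no riskless asset once her force of mortality reaches half the equity premium.

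Our starting point is Dadashi \cite{Da}, who adds a variable consumption rate to the guarantee problem of Di Giacinto et al.\ \cite{DFGV}. The annuitization date is fixed there, and its choice is proposed as an extension. In that model, a fund that reaches the safety level or the target stays in the riskless asset until the fixed date. It then earns neither the equity premium nor the mortality credit. Inequality (\ref{rule}) shows that an avoidable loss of the same kind occurs over a whole range of positive equity shares. Unlike \cite{Da}, which has separate targets for consumption and for the final annuity, we apply one loss to the income before and after annuitization.

The closest earlier result is due to Milevsky and Young \cite{MY}. For power utility with risk aversion $\gamma$, and a single purchase, they find that the retiree annuitizes when $\nu_t$ reaches $(\mu-r)^2/(2\gamma\sigma^2)$. This is the age at which Merton's share $(\mu-r)/(\gamma\sigma^2)$ equals $2\nu_t/(\mu-r)$. With a guarantee and a target, the share and the date are both random. We prove that the equality at a voluntary deferred purchase still holds, for $L=\infty$ and a finite horizon (Theorem \ref{exit}). We deduce that the factor $2$ in Theorem \ref{main} is the best possible (Theorem \ref{sharp}).

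The factor $2$ comes from a classical idea. The share $2\nu/(\mu-r)$ maximizes the ratio of the net drift $(\mu-r)\pi-\nu$ to the variance $\sigma^2\pi^2$. Pestien and Sudderth \cite{PS} showed that this ratio governs the probability of reaching a goal when time is irrelevant, and Browne \cite{Br} studied such problems for an investor with a liability. For a retiree time is not irrelevant, since she ages, consumes and cannot sell her annuities. Our proof runs the given plan on another clock and reschedules the consumption that this displaces. The main work is to keep the fund nonnegative and the annuity income nondecreasing while doing so. No regularity of a value function is needed.

There is a large literature on annuitization. Yaari \cite{Y} and Davidoff et al.\ \cite{DBD} prove the optimality of full annuitization in complete annuity markets, and the latter show that it can fail in incomplete ones. Horneff et al.\ \cite{HMS} observe numerically that annuities replace bonds as the retiree ages. Stabile \cite{St} and Gerrard et al.\ \cite{GHV} find the annuitization time for power utility and for quadratic loss, with constant mortality. De Angelis and Stabile \cite{DS} allow age-dependent mortality for a fund without portfolio choice. Recent work includes labor income \cite{BH}, mortality shocks \cite{Bu} and capital injections \cite{HLXY}. We know of no earlier form of (\ref{rule}) for general preferences.

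Section 2 describes the market and the plans. Section 3 states the dominance theorem and derives its consequence for optimal plans. Section 4 proves the theorem, and gives a version for subjective discounting under withdrawal limits. Section 5 treats a single purchase and sharpness by duality. Section 6 evaluates the bound for the parameters of \cite{Da}. An existence proof is left to the Appendix.

\section{The Market Model}
The riskless rate is $r\geq0$. The risky asset is a geometric Brownian motion with expected return $\mu>r$ and volatility $\sigma>0$, driven by a Brownian motion $B$. We write $b=\mu-r$ and $\beta=b/\sigma$. The force of mortality $\nu_t$, at time $t$ after retirement, is deterministic, positive, continuous and nondecreasing. Set
\begin{align}
\eta_t=e^{-\int_0^t(r+\nu_u)du},\qquad N(t)=\int_t^\infty\eta_u\,du,\qquad a_t=\frac{N(t)}{\eta_t},\qquad k(t)=\frac1{a_t}.\nonumber
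\end{align}
The price of a unit life annuity is $a_t$. Since $a_t=\int_0^\infty\exp\{-\int_0^u(r+\nu_{t+v})dv\}du$ is nonincreasing, $k$ is nondecreasing. It is also continuously differentiable, and $N'=-kN$.

Fix a guarantee $C_2\geq0$, a leverage limit $L\in(0,\infty]$, a last date $T\in(0,\infty]$ and an existing pension $A_{0-}\geq0$. A \emph{plan} with initial fund $x_0$ is a triple $(\pi,c,A)$, defined on some filtered space that satisfies the usual conditions and on which $B$ is a Brownian motion. The share $\pi\in[0,L]$ and the consumption rate $c\geq C_2$ are finite and progressively measurable, and $c$ has locally bounded paths. The annuity income $A\geq A_{0-}$ is adapted, right-continuous and nondecreasing. The fund
\begin{align}
dX_t=\{(r+b\pi_t)X_t+A_t-c_t\}dt+\sigma\pi_tX_t\,dB_t-a_t\,dA_t,\qquad X_{0-}=x_0,\label{wealth}
\end{align}
must stay nonnegative, and $\pi X$ must be locally square integrable along almost every path. If $T<\infty$, we require $X_t=0$ and $c_t=A_t=A_T$ for $t\geq T$.

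A plan is \emph{without reinvestment} if $c\geq A$, so that no annuity payment goes back into the fund. The plans of \cite{Da} are of this kind. The market with gradual purchases in \cite{MY} is the case $T=L=\infty$, $C_2=0$, with reinvestment allowed.

It is convenient to use the discounted fund $M_t=\eta_tX_t$, and the income $z_t=A_t+X_t/a_t$ that full annuitization at time $t$ would give. Then $Nz=M+NA$, and
\begin{align}
dM&=M\{(b\pi-\nu)dt+\sigma\pi\,dB\}+\eta(A-c)dt-N\,dA,\label{M}\\
d(Nz)&=M\{(b\pi-\nu)dt+\sigma\pi\,dB\}-\eta c\,dt.\label{z}
\end{align}
In particular $z$ is continuous.

\section{Optimal Control Problem}
A \emph{loss} is a continuous, convex and nonincreasing function $\ell:[C_2,\infty)\to(-\infty,\infty]$ that is finite on $(C_2,\infty)$. Its \emph{target} $C_1$ is its smallest minimizer, with $C_1=\infty$ if there is none. Examples are $((C_1-c)^+)^2$, the shortfall $(C_1-c)^+$, and the negative of a power or logarithmic utility. The retiree minimizes
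\begin{align}
J_\ell(c)=\E\int_0^\infty\eta_t\,\ell(c_t)\,dt,\nonumber
\end{align}
which is set to $+\infty$ if the positive part is not integrable. We say that $c'$ \emph{dominates} $c$ if $J_\ell(c')\leq J_\ell(c)$ for every loss. It suffices to check this for bounded losses: apply it to $\ell(\cdot+1/n)\vee(-m)$, and let $n\to\infty$ and then $m\to\infty$.

The first proposition identifies the safety level.

\begin{prop}\label{safety}
Let $C\geq0$. If $c_u\geq C$ for almost every $u\geq t$ on an event $H\in\mathcal F_t$, then $z_t\geq C$ almost surely on $H$.
\end{prop}
\begin{proof}
Fix $u>t$, and take the equivalent measure under which $B_v+\beta v$ is a Brownian motion on $[0,u]$. By (\ref{z}), the drift of $N(z-C)$ under this measure is $-\nu M-\eta(c-C)$. So $1_HN(z-C)$ is a local supermartingale on $[t,u]$, and it is bounded below. Hence $N(t)(z_t-C)\geq-N(u)C$ on $H$. Let $u\to\infty$.
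\end{proof}

Define the minimum share and the age at which no portfolio beats the mortality credit by
\begin{align}
\lp_t=\min\{L,2\nu_t/b\},\qquad t^*=\inf\{t\geq0:\nu_t\geq bL\}.\nonumber
\end{align}
The value of $\pi_t$ on $\{X_t=0\}$ is immaterial, and we take it to be $\lp_t$. To measure a violation of the bound, set
\begin{align}
m_t&=\big(b(\pi_t\vee\lp_t)-\nu_t\big)^+\Big(\frac{\pi_t}{\pi_t\vee\lp_t}\Big)^2,\nonumber\\
w_t&=(m_t-b\pi_t+\nu_t)X_t,\qquad W_t=\int_0^t\frac{w_u}{a_u}\,du.\label{waste}
\end{align}
We call $w$ the \emph{rate of waste}. The process $W$ is the annuity income that this money would have bought. When $2\nu_t\leq bL$, the formula reduces to
\begin{align}
w_t=\nu_tX_t\big((1-\pi_t/\lp_t)^+\big)^2.\label{waste2}
\end{align}

\begin{prop}\label{wprop}
We have $0\leq w_t\leq\nu_tX_t$. If $X_t>0$, and either $\pi_t<\lp_t$ or $\nu_t>bL$, then $w_t>0$. For a fixed risky amount $\pi_tX_t$, the rate $w_t$ is nondecreasing in $X_t$.
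\end{prop}
\begin{proof}
The upper bound follows from $m\leq b\pi$. If $\pi\geq\lp$, then $w=(\nu-b\pi)^+X$. This vanishes unless $\nu>bL$, in which case $\pi=\lp=L$. If $\pi<\lp$ and $\theta=\pi X$, then
$$w=\frac{(b\lp-\nu)^+\theta^2}{\lp^2X}-b\theta+\nu X.$$
The derivative in $X$ is $\nu-(\pi/\lp)^2(b\lp-\nu)^+$, which is positive because $b\lp-\nu\leq\nu$. The claims follow.
\end{proof}

The main result says that all the waste can be recovered.

\begin{thm}[dominance theorem]\label{main}
Suppose that $T_1:=T\wedge t^*<\infty$. Let $(\pi,c,A)$ be a plan with initial fund $x_0$, and let $\eps>0$. There is a plan $(\pi',c',A')$ with initial fund $x_0+\eps$ such that
\begin{itemize}
\item[(i)] $\pi'\geq\lp$, and $X'_t=0$ for $t\geq T_1$;
\item[(ii)] $c'$ dominates $c+W$, and therefore also $c$.
\end{itemize}
If the given plan is without reinvestment, then one can take $\eps=0$, and the new plan is also without reinvestment.
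\end{thm}

The proof is given in Section 4. In the next statement, the minimization may be over all plans or over the plans without reinvestment.

\begin{cor}\label{optimal}
Let $T\leq\infty$, $x_0>0$ and $A_{0-}+x_0/a_0>C_2$, and let $\ell$ be a loss with target $C_1\leq\infty$. The infimum of $J_\ell$ is unchanged by the constraint $\pi\geq\lp$. If a plan attains the infimum and it is finite, then, for almost every $(t,\omega)$ with $z_t<C_1$,
$$\pi_t\geq\min\Big\{L,\frac{2\nu_t}{\mu-r}\Big\},\qquad\text{and}\qquad X_t=0\ \text{ if }\ \nu_t>(\mu-r)L.$$
\end{cor}
\begin{proof}
Let $V(x)$ be the infimum under the constraint $\pi\geq\lp$, for the initial fund $x$. Choose $x_1\in[0,x_0)$ with $C:=A_{0-}+x_1/a_0>C_2$. Mix a plan for $x_0+\delta$ with the immediate annuitization of $x_1$, giving the latter the weight $p=\delta/(x_0+\delta-x_1)$. The mixture has the same share $\pi$, so
$$V(x_0)\leq(1-p)V(x_0+\delta)+p\,a_0\ell(C).$$
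Thus $V(x_0)\leq\liminf_{\delta\downarrow0}V(x_0+\delta)$.

We claim that every plan for $x_0$ with $J_\ell(c)<\infty$ satisfies
\begin{align}
V(x_0)\leq J_\ell(c+W)\leq J_\ell(c).\label{chain}
\end{align}
If $T_1<\infty$, this follows from Theorem \ref{main}. Otherwise, buy an additional annuity $\eps$ at time $0$, consume its payments, and annuitize the whole fund at time $n$. By Proposition \ref{safety}, the income after $n$ is at least $C_2+\eps$. Theorem \ref{main}, with last date $n$, gives
$$V(x_0+\eps a_0+\eps)\leq\E\int_0^n\eta_t\ell(c_t+W_t)dt+N(n)\ell(C_2+\eps).$$
Letting $n\to\infty$ and then $\eps\to0$ proves (\ref{chain}), and with it the first assertion.

For an optimal plan, both inequalities in (\ref{chain}) are equalities. Since $\ell$ is strictly decreasing below $C_1$, we get $c\geq C_1$ almost everywhere on $\{W>0\}$. If $C_1=\infty$, this means that $W=0$. Otherwise, as $W$ is nondecreasing, Proposition \ref{safety} gives $z_t\geq C_1$ on $\{W_t>0\}$. In both cases $W=0$, and hence $w=0$, almost everywhere on $\{z<C_1\}$. Now apply Proposition \ref{wprop}.
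\end{proof}

\section{The Dominating Plan}
We construct the new plan as a function of the time $t$ of the given plan. The time that has passed for the new plan is $s_t\leq t$. A deterministic function written without an argument is evaluated at $t$.

\subsection{Changing the clock}

\begin{prop}\label{clock}
Let $T<\infty$. Let $\alpha\geq0$ be progressively measurable, with $s_t=\int_0^t\alpha_u\,du\leq t$ on $[0,T]$. Suppose that $(\hat\pi,\hat c,\hat A)$ has the measurability, bounds and monotonicity required of a plan on $[0,T]$. Suppose also that $\hat M\geq0$ satisfies $\hat M_{0-}=x$ and
\begin{align}
d\hat M=\alpha\{(b\hat\pi-\nu_s)\hat M+\eta_s(\hat A-\hat c)\}dt+\sigma\hat\pi\hat M\sqrt\alpha\,dB-N(s)\,d\hat A,\label{hatM}
\end{align}
and that $\hat z:=\hat A_T+\hat M_T/N(s_T)\geq C_2$. Put $\kappa_u=\inf\{t:s_t>u\}\geq u$. Then there is a plan with initial fund $x$ for which
$$(\pi',c',A',M')_u=(\hat\pi,\hat c,\hat A,\hat M)_{\kappa_u},\qquad u<s_T,$$
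and which is fully annuitized, with income $\hat z$, from time $s_T$ on. For every bounded loss,
\begin{align}
\int_0^\infty\eta_u\ell(c'_u)du=\int_0^T\alpha\,\eta_s\,\ell(\hat c)\,dt+N(s_T)\ell(\hat z).\label{newloss}
\end{align}
\end{prop}
\begin{proof}
Add a final purchase at $T$, and set $\alpha=1$, $\hat M=0$ and $\hat c=\hat A=\hat z$ from $T$ on. Then (\ref{hatM}) holds for all $t$, and $s_\infty=\infty$. By the Dambis--Dubins--Schwarz theorem, $B'_u=\int_0^{\kappa_u}\sqrt\alpha\,dB$ is a Brownian motion for the filtration $(\mathcal F_{\kappa_u})$. For progressively measurable $f$, the process $f_{\kappa_u}$ is progressively measurable for this filtration, and
$$\int_0^{\kappa_u}f\alpha\,dt=\int_0^uf_{\kappa_v}dv,\qquad\int_0^{\kappa_u}f\sqrt\alpha\,dB=\int_0^uf_{\kappa_v}dB'_v$$
whenever the left sides exist; see \cite[Section V.1]{RY}. Moreover $s_{\kappa_u}=u$ and $\{t:s_t\leq u\}=[0,\kappa_u]$. So $dA'$ is the image of $d\hat A$ under $s$. Integrating (\ref{hatM}) over $[0,\kappa_u]$ now gives (\ref{M}) for the primed processes. Formula (\ref{newloss}) is the substitution $u=s_t$.
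\end{proof}

\subsection{Reducing the problem}
We make three changes to the plan of Theorem \ref{main}.

First, if the plan has reinvestment, add $\eps$ to the fund and keep it in the riskless asset until $T$, when it is annuitized with the rest. By Proposition \ref{wprop}, this does not decrease $c+W$. We may therefore assume that either $c\geq A$, or $M$ is bounded away from zero on $[0,T_1)$. No further capital will be used.

Second, replace $(c,A,z)$ by $(c+W,A+W,z+W)$, and keep $M$. By (\ref{waste}), Equations (\ref{M}) and (\ref{z}) become
\begin{align}
dM&=M\{m\,dt+\sigma\pi\,dB\}+\eta(A-c)dt-N\,dA,\label{M2}\\
d(Nz)&=M\{m\,dt+\sigma\pi\,dB\}-\eta c\,dt.\label{z2}
\end{align}
We must find a plan that dominates this new $c$.

Third, if $t^*<T$, replace $c$ by the constant $z_{t^*}$ after $t^*$. There $m=0$, so $Nz+\int_{t^*}^\cdot\eta c\,du$ is a nonnegative local martingale. Hence
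$$\E\Big[\int_{t^*}^\infty\eta_uc_u\,du\,\Big|\,\mathcal F_{t^*}\Big]\leq N(t^*)z_{t^*}.$$
This gives $z_{t^*}\geq C_2$, and Jensen's inequality shows that the replacement increases no $J_\ell$.

If $T_1=0$, the proof is complete. Otherwise we write $T$ for $T_1$ from now on, so that $\nu\leq bL$ on $[0,T]$. We let $M_T$ and $A_T$ denote the values before the final purchase. Consumption after $T$ equals $z_T$. The new plan will make the same purchase at time $0$ as the given one, so all differentials below are taken on $(0,T]$.

\subsection{Rescheduling the consumption}
The given plan attaches the consumption $c_t$ to the weight $\eta_t\,dt$. A plan that runs faster uses only part of this weight at once, and puts the rest in one of two queues. Queue 2 receives the moments with $c_t\geq A_t$, and annuities are bought to pay for them. Queue 1 receives the moments with $c_t<A_t$. Postponing these also postpones a saving, so the new fund falls short of the old one by an amount $D$. When $D$ is large relative to $M$, the new plan slows down and serves queue 1.

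Let $Q_1,Q_2\geq0$ be the weights in the queues. In terms of $(Q_1,Q_2,D)$, define $s=s_t$ and the other coefficients by
\begin{gather}
N(s)=N+Q_1+Q_2,\qquad\hat M=M-D,\qquad\rho=M/\hat M,\nonumber\\
j=(\pi/\lp)^2,\qquad\alpha_0=j\wedge1,\qquad\alpha=\alpha_0+j(\rho^2-1),\label{coef}\\
h_0=\alpha_0k(s),\qquad h=\alpha k(s),\qquad e=(k-h_0)N,\nonumber\\
\lambda_1=h+(h-h_0)N/Q_1,\qquad\lambda_2=h.\nonumber
\end{gather}
When $D=0$, we read $\rho=1$, $D/M=0$ and $\lambda_1=h$. Since $s\leq t$ and $k$ is nondecreasing, $e\geq0$. We will use the identities
\begin{align}
\eta=e+h_0N,\qquad h_0N+\lambda_1Q_1+\lambda_2Q_2=hN(s)=\alpha\eta_s.\label{weights}
\end{align}
Put $\chi_1=1_{\{c<A\}}$ and $\chi_2=1-\chi_1$. The three unknowns start at zero and solve
\begin{align}
\begin{cases}
dQ_i=(e\chi_i-\lambda_iQ_i)dt,\qquad i=1,2,\\[2pt]
dD=\{e(A-c)^+-\lambda_1D\}dt-\dfrac{D_-}{M_-}\,dO,
\end{cases}\label{system}
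\end{align}
where $dO=N\,dA+e(c-A)^+dt$. For a process $f$, write
$$[f]_i(t)=\int_0^tf_u\,e_u\,\chi_i(u)\exp\Big\{-\int_u^t\lambda_i\,dv\Big\}du,\qquad K_i=[c]_i.$$
Thus $d[f]_i=(fe\chi_i-\lambda_i[f]_i)dt$ and $Q_i=[1]_i$. If $Q_i>0$, then $K_i/Q_i$ is an average of past values of $c$.

\begin{prop}\label{exist}
System (\ref{system}) has an adapted solution on $[0,T]$ with $\hat M\geq0$, for which $\rho$ is bounded and $\lambda_1,\lambda_2$ are integrable along almost every path. It satisfies
\begin{align}
s_t=\int_0^t\alpha\,du\leq t,\qquad0\leq D\leq AQ_1-K_1.\label{invariant}
\end{align}
If $c\geq A$, then $Q_1=D=0$.
\end{prop}
\begin{proof}
See the Appendix.
\end{proof}

Define the new share, annuity income and consumption by
\begin{align}
\hat\pi=\frac{\pi\rho}{\sqrt\alpha},\qquad\check A=\frac{NA+K_1+K_2+D}{N(s)},\qquad\check c=\frac{h_0Nc+\lambda_1K_1+\lambda_2K_2}{hN(s)}.\label{newplan}
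\end{align}
On $\{\alpha=0\}$ we have $\pi=h_0=\lambda_1=\lambda_2=0$, and there we put $\hat\pi=\lp$ and $\check c=C_2\vee\check A$. Finally, set
\begin{align}
G=\alpha(b\hat\pi-\nu_s)\hat M-mM,\qquad\hat A-\check A=\hat c-\check c=\int_0^\cdot\frac{G}{N(s)}\,dt.\label{surplus}
\end{align}

\begin{prop}\label{feasible}
We have $\lp\leq\hat\pi\leq\pi\vee\lp$ and $G\geq0$. The processes $(\hat\pi,\hat c,\hat A,\hat M)$ satisfy the assumptions of Proposition \ref{clock}. If $c\geq A$, then $\hat c\geq\hat A$.
\end{prop}
\begin{proof}
\emph{The share.} Since $\rho\geq1$ and $\alpha_0\leq j$, we have $\alpha_0\rho^2\leq\alpha\leq j\rho^2$. This gives the bounds on $\hat\pi$. Also $\hat\pi\hat M\sqrt\alpha=\pi M$.

\emph{The surplus.} Let $\psi(x)=(bx-\nu_t)/x^2$. This function increases on $(0,2\nu_t/b]$ and decreases afterwards. If $\pi\leq\lp$, then $\hat\pi=\lp$. If $\pi>\lp$, then $\lp<L$, and so $2\nu_t/b\leq\hat\pi\leq\pi$. In both cases $\psi(\hat\pi)\geq\psi(\pi\vee\lp)$. The latter is nonnegative because $\nu_t\leq bL$. Since $\nu_s\leq\nu_t$, we obtain
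$$\alpha(b\hat\pi-\nu_s)\hat M\geq\rho M\pi^2\psi(\hat\pi)\geq M\pi^2\psi(\pi\vee\lp)=mM.$$
So $G\geq0$. It is integrable along paths, because $G\leq b\sqrt\alpha\,\pi M$.

\emph{The annuity income.} Let $R=N(s)\check A$. From (\ref{weights}), (\ref{system}) and the identity $c-A+(A-c)^+=(c-A)^+$, we get
$$dR=\Big(1-\frac{D_-}{M_-}\Big)dO-\{h_0NA+\lambda_1(K_1+D)+hK_2\}dt.$$
Now $dN(s)=-hN(s)dt$ and $(h-h_0)N=(\lambda_1-h)Q_1$. Therefore
\begin{align}
N(s)\,d\check A=dR+hR\,dt=\Big(1-\frac{D_-}{M_-}\Big)dO+(\lambda_1-h)(AQ_1-K_1-D)dt.\nonumber
\end{align}
Both terms are nonnegative, the second by (\ref{invariant}). So $\check A$ and $\hat A$ are nondecreasing.

\emph{The budget.} We have $\hat M+R=Nz+K_1+K_2$. By (\ref{z2}), (\ref{weights}) and (\ref{newplan}),
$$d(\hat M+R)=M\{m\,dt+\sigma\pi\,dB\}-\alpha\eta_s\check c\,dt.$$
Subtracting $dR=N(s)d\check A-\alpha\eta_s\check A\,dt$ gives
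$$d\hat M=M\{m\,dt+\sigma\pi\,dB\}+\alpha\eta_s(\check A-\check c)dt-N(s)\,d\check A.$$
By (\ref{surplus}), this is (\ref{hatM}).

\emph{The guarantee.} By (\ref{weights}), $\check c$ is an average of present and past values of $c$ wherever $\alpha>0$. Similarly,
\begin{align}
\hat z\geq\frac{N(T)z_T+K_1(T)+K_2(T)}{N(T)+Q_1(T)+Q_2(T)},\label{final}
\end{align}
and the right side is an average of $z_T$ and past values of $c$. So $\hat c$ has bounded paths, and $\hat c,\hat z\geq C_2$. If $c\geq A$, then $K_1=D=0$ and $h=h_0$, so that $\hat c-\hat A=(c-A)N/N(s)\geq0$ on $\{\alpha>0\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Take the plan given by Propositions \ref{clock} and \ref{feasible}. It is fully annuitized at $s_T\leq T$, and before that $\pi'_u\geq\lp_{\kappa_u}\geq\lp_u$. This proves (i). It is without reinvestment if the given plan is.

Let $\ell$ be a bounded loss, and put $S_i=[\ell(c)]_i$. Jensen's inequality and (\ref{weights}) give
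$$\alpha\eta_s\,\ell(\hat c)\leq h_0N\ell(c)+\lambda_1S_1+\lambda_2S_2=\eta\,\ell(c)-\frac{d}{dt}(S_1+S_2).$$
In the same way, (\ref{final}) gives
$$N(s_T)\ell(\hat z)\leq N(T)\ell(z_T)+S_1(T)+S_2(T).$$
Inserting these in (\ref{newloss}), we find that almost surely
$$\int_0^\infty\eta_u\ell(c'_u)du\leq\int_0^T\eta_t\ell(c_t)dt+N(T)\ell(z_T).$$
Taking expectations and recalling Subsection 4.2 proves (ii).
\end{proof}

\begin{rem}
The construction does not involve the loss. The filtration of the new plan may be larger than that of its Brownian motion, so the plan may use randomization. This is allowed by the definition in Section 2, and optimality in Corollary \ref{optimal} refers to that class.
\end{rem}

\subsection{Subjective discounting}
Now let $\eta$ only describe the prices of the annuities, which may include a loading. Suppose that the retiree uses another continuous, positive and integrable weight $\tilde\eta$ in $J_\ell$. Put $\tilde N(t)=\int_t^\infty\tilde\eta_u\,du$ and $\tilde k=\tilde\eta/\tilde N$. A bound of the same form holds if withdrawals are limited to multiples of the annuity that the fund could buy.

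\begin{thm}\label{subjective}
Let $T<\infty$ and $0\leq\gamma_1\leq\gamma_2<\infty$. Suppose that the functions $\tilde k$ and
$$n_i=\nu+(1-\gamma_i)(\tilde k-k),\qquad i=1,2,$$
are positive and nondecreasing on $[0,T]$. Then every plan with
$$\gamma_1X/a\leq c-A\leq\gamma_2X/a$$
is dominated, for the weight $\tilde\eta$, by a plan with the same initial fund and the same withdrawal limits whose share is at least $\min\{L,2(n_1\wedge n_2)/b\}$ while its fund is positive.
\end{thm}
\begin{proof}
Write $x=X/a$ and $c-A=\gamma x$, with $\gamma=\gamma_t\in[\gamma_1,\gamma_2]$. The function $n(u)=\nu_u+(1-\gamma_t)(\tilde k-k)(u)$ is a convex combination of $n_1$ and $n_2$. Let $\hat\pi$ be the larger of $\pi$ and the stated bound, and put $\alpha=(\pi/\hat\pi)^2\leq1$ and $s=\int\alpha\,dt$. Since $n(s)\leq n(t)$ and $(bp-n(t))/p^2$ increases for $0<p\leq2n(t)/b$,
$$\delta:=\alpha\{b\hat\pi-n(s)\}-\{b\pi-n(t)\}\geq0.$$
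Let $\phi=\tilde N(t)/\tilde N(s)$. Then $d\phi=-f\phi\,dt$, where $f=\tilde k(t)-\alpha\tilde k(s)\geq0$. Define
$$\hat x=\phi x,\qquad\hat A=\phi A+\int_0^\cdot(cf\phi+\delta\hat x)dt,\qquad\hat c=\hat A+\gamma\hat x.$$
Then $d\hat A=\phi\,dA+(\gamma f+\delta)\hat x\,dt\geq0$. Equation (\ref{M}) reads
$$dx=x\{(b\pi-\nu+(1-\gamma)k)dt+\sigma\pi\,dB\}-dA,$$
and the product rule gives
$$d\hat x=\hat x\{\alpha(b\hat\pi-\nu_s+(1-\gamma)k(s))dt+\sigma\hat\pi\sqrt\alpha\,dB\}-d\hat A.$$
This is (\ref{hatM}) for $\hat M=N(s)\hat x$.

We have $\hat c\geq\phi c+\int_0^\cdot cf\phi\,dt$, and the right side is an average of values of $c$. The same holds for $\hat z$, with $z_T$ in the first term. So Proposition \ref{clock} applies. With $S=\tilde N(s)\int_0^\cdot\ell(c)f\phi\,dt$, Jensen's inequality gives
$$\alpha\tilde\eta_s\ell(\hat c)\leq\tilde\eta\,\ell(c)-\frac{dS}{dt},\qquad\tilde N(s_T)\ell(\hat z)\leq\tilde N(T)\ell(z_T)+S_T.$$
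Integrate the first inequality, add the second, and use (\ref{newloss}) with the weight $\tilde\eta$.
\end{proof}

\section{The Dual Problem}
In this section $L=\infty$, $T<\infty$, $A_{0-}=0$, and $\nu$ is Lipschitz on $[0,T]$. The loss is finite and has a finite target, and $C_2<z_0=x_0/a_0<C_1$. A plan is \emph{all-or-nothing} if there is a stopping time $\tau\leq T$ such that $A=0$ before $\tau$ and $c=A=z_\tau$ from $\tau$ on. The dominating plan of Section 4 makes partial purchases, so this class needs a separate argument. We use the duality of Karatzas and Wang \cite{KW}.

\subsection{The stopping problem}
Let $dY=Y(\nu\,dt-\beta\,dB)$ and $Y_0=y>0$. For a plan without reinvestment, (\ref{M}) shows that
\begin{align}
H_t=Y_tM_t+\int_0^tY\eta(c-A)du+\int_{[0,t]}YN\,dA\label{H}
\end{align}
is a nonnegative local martingale. Hence $\E H_T\leq yx_0$.

Put $g(y)=\max_{c\geq C_2}\{-\ell(c)-yc\}$, and let $I(y)\in[C_2,C_1]$ be the largest maximizer. The function $g$ is convex, nonincreasing and Lipschitz. The function $I$ is nonincreasing, with $I(0+)=C_1$. Define
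\begin{align}
v(t,y)=\sup_{t\leq\tau\leq T}\E^{t,y}g(Y_{\tau\wedge\xi}),\label{v}
\end{align}
where $\xi$ is independent of $(Y,\tau)$ and has density $\eta_u/N(t)$ on $(t,\infty)$. This function is convex and Lipschitz in $y$.

We use the following standard facts on optimal stopping; see \cite[Chapters I and III]{PSh}. The function $v$ is continuous. The process $N(t)v(t,Y_t)+\int_0^t\eta g(Y)du$ is a supermartingale in any filtration for which $B$ is a Brownian motion. The first time $\tau^*$ at which $v(t,Y_t)=g(Y_t)$ is the smallest optimal time. On the open set $\{v>g\}$, the function $v$ is of class $\mathcal C^{1,2}$ and
\begin{align}
\tfrac12\beta^2y^2v_{yy}+\nu yv_y=k(v-g)-v_t.\label{pde}
\end{align}

\begin{prop}\label{dual}
There is a constant $C$ such that, for $t<T$ and $0<\delta\leq(T-t)/2$,
\begin{align}
0\leq v(t,y)-g(y)&\leq Cy\sqrt{\E^{t,y}[\tau^*-t]},\nonumber\\
0\leq v(t,y)-v(t+\delta,y)&\leq\frac{C\delta y}{T-t}\sqrt{\E^{t,y}[\tau^*-t]}.\label{time}
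\end{align}
Moreover, $v(t,\cdot)$ is differentiable, and
\begin{align}
-y\,v_y(t,y)=\E^{t,y}[Y_{\tau^*\wedge\xi}\,I(Y_{\tau^*\wedge\xi})].\label{envelope}
\end{align}
\end{prop}
\begin{proof}
Compare the starting dates $t<t'$ in elapsed time, with the same Brownian increments. The process $Y$ started at $t$ is the smaller one, and its horizon is longer. The elapsed time to $\xi$ from $t'$ has the law of the minimum of that from $t$ and an independent time with hazard rate $k(t'+\cdot)-k(t+\cdot)\geq0$. This independent time can be made part of the stopping rule. Since $g$ is nonincreasing, $v(t,y)\geq v(t',y)$.

For the upper bounds we rescale time, as in \cite{JLL}. Write $u_\eps=u+\eps(T-u)$ for $0\leq\eps\leq1/2$, and put
$$Y^\eps_u=y\exp\Big\{\int_{t_\eps}^{u_\eps}(\nu_p-\tfrac12\beta^2)dp-\beta\sqrt{1-\eps}\,(B_u-B_t)\Big\}.$$
Let $\tau=\tau^*$ for the starting point $(t,y)$. By Brownian scaling, $v(t_\eps,y)-g(y)$ is at least
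$$\E\Big[\int_t^\tau\frac{(1-\eps)\eta_{u_\eps}}{N(t_\eps)}\{g(Y^\eps_u)-g(y)\}du+\frac{N(\tau_\eps)}{N(t_\eps)}\{g(Y^\eps_\tau)-g(y)\}\Big],$$
with equality at $\eps=0$. The two weights are bounded and Lipschitz in $\eps$. Also
$$|Y^\eps_u-y|+|\partial_\eps Y^\eps_u|\leq Cy\,e^{\beta|B_u-B_t|}(u-t+|B_u-B_t|).$$
By the Cauchy--Schwarz and Doob inequalities, the expectation and its Lipschitz constant in $\eps$ are both at most $Cy\sqrt{\E[\tau-t]}$. Taking $\eps=\delta/(T-t)$ completes the proof of the two estimates.

The supermartingale property and (\ref{time}) give $\E v(t,Y_{t+\delta})\leq v(t,y)+O(\delta)$. At a corner of the convex function $v(t,\cdot)$, the left side would exceed $v(t,y)$ by a positive multiple of $\sqrt\delta$ for small $\delta$. So there is no corner.

Finally, $g(py)\geq g(y)-(p-1)yI(y)$ for $p>0$. Using the time $\tau^*$ from the starting point $(t,py)$ gives
$$v(t,py)\geq v(t,y)-(p-1)\E^{t,y}[Y_{\tau^*\wedge\xi}I(Y_{\tau^*\wedge\xi})].$$
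Letting $p\to1$ from both sides proves (\ref{envelope}).
\end{proof}

\subsection{The share at annuitization}

\begin{thm}\label{exit}
Under the assumptions of this section, there is an optimal all-or-nothing plan, adapted to $B$, whose annuitization time $\tau$ has the following properties. For $t<\tau$ we have $X_t>0$ and $\pi_t>2\nu_t/b$. Almost surely on $\{0<\tau<T,\ z_\tau>0\}$,
$$\lim_{t\uparrow\tau}\pi_t=\frac{2\nu_\tau}{\mu-r}.$$
\end{thm}
\begin{proof}
For an all-or-nothing plan, $H_T=\int_0^\infty\eta_tY_{t\wedge\tau}c_t\,dt$. Therefore
\begin{align}
-J_\ell(c)\leq\E\int_0^\infty\eta_t\,g(Y_{t\wedge\tau})dt+\E H_T\leq a_0\{v(0,y)+yz_0\}.\label{weak}
\end{align}
The last bracket tends to infinity with $y$, because $v\geq-\ell(C_2)-yC_2$. By (\ref{envelope}), dominated convergence and $\E Y_{\tau^*\wedge\xi}\geq y$, we have $\liminf_{y\downarrow0}-v_y(0,y)\geq C_1>z_0$. So the bracket has a minimizer $y>0$, and $-v_y(0,y)=z_0$.

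For this $y$, take $\tau=\tau^*$ and $c_t=I(Y_{t\wedge\tau})$ in the Brownian filtration. Define the fund before the purchase by
$$\eta_tY_tX_t=\E\Big[\int_t^\infty\eta_uY_{u\wedge\tau}c_u\,du\,\Big|\,\mathcal F_t\Big].$$
Martingale representation gives a risky amount $\theta$ such that (\ref{wealth}) holds with $\theta$ in place of $\pi X$. At time $\tau$ the fund buys exactly $I(Y_\tau)$. By (\ref{envelope}) and the Markov property, the initial fund is $x_0$, and $X_t=-a_tv_y(t,Y_t)$ for $t<\tau$. This is positive. Indeed, a zero fund would force $C_2=0$ and zero future consumption, and then $v(t,Y_t)=-\ell(0)\leq g(Y_t)$, which is impossible before $\tau^*$.

Since $g$ is Lipschitz, differentiating (\ref{pde}) in $y$ shows that $v_y$ is locally in $W^{1,2}_p$ on $\{v>g\}$ for every finite $p$. It\^o's formula for such functions \cite[Section 2.10]{Kr} gives $\sigma\theta=a\beta Yv_{yy}$. By (\ref{pde}),
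\begin{align}
\tfrac12b\theta_t-\nu_tX_t=\frac{a_t}{Y_t}\{k(v-g)-v_t\}(t,Y_t),\qquad t<\tau.\label{identity}
\end{align}
The right side is positive by Proposition \ref{dual}. So $\pi=\theta/X>2\nu/b$, and we have defined a plan. It gives equality in (\ref{weak}), and hence it is optimal.

Proposition \ref{dual} also bounds (\ref{identity}) by a constant times
$$\frac{\sqrt{\E[\tau\,|\,\mathcal F_t]-t}}{T-t}.$$
The martingale $\E[\tau\,|\,\mathcal F_t]$ is continuous and equals $\tau$ at time $\tau$. So this bound tends to zero as $t\uparrow\tau<T$. Since $X_t\to a_\tau z_\tau$, the limit of $\pi$ follows.
\end{proof}

The condition $z_\tau>0$ is automatic when the guarantee is positive.

\subsection{Sharpness of the bound}
We return to gradual purchases. The proof below splits them into one stopping problem for each level of income, a device used for irreversible investment in \cite{BK}.

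\begin{thm}\label{sharp}
Under the assumptions of this section, let $\ell(c)=(C_1-c)^+$. Then $J_\ell$ has a minimizer among the plans without reinvestment. For every minimizer, every $0<t_1<t_2<T$ and every $\delta>0$, the set
$$\{(t,\omega):t_1<t<t_2,\ X_t>0,\ \pi_t<2\nu_t/b+\delta\}$$
has positive measure. Consequently, the assertion of Theorem \ref{main} for plans without reinvestment becomes false if the bound in (i) is raised by $\delta$ on $(t_1,t_2)$.
\end{thm}
\begin{proof}
\emph{One unit of income.} Apply Theorem \ref{exit} with guarantee $0$, loss $-\min\{c,1\}$ and initial income $(z_0-C_2)/(C_1-C_2)\in(0,1)$. In the rest of the proof, $v$, $y$ and $\tau^*$ refer to this problem. Its payoff is $g(y)=(1-y)^+$.

For $t<T$ we have $v>0$ and $v(t,0+)=1$. By convexity, the stopping set at time $t$ is an interval $(0,y^*(t)]$ with $y^*(t)<1$, and $y^*$ is nondecreasing by (\ref{time}). This interval is not empty. Otherwise (\ref{pde}) would make the positive function $-y^{2\nu_t/\beta^2}v_y$ nonincreasing on $(0,\infty)$, and $v_y$ would be unbounded near $0$.

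On the stopping set $-v_y=1$, so our initial point lies in the open set $\{v>g\}$. With positive probability, $Y$ rises above $1$ inside this set, stays above $1$ until after $t_1$, and falls below $y^*(t_1)$ before $t_2$. On that event $t_1<\tau^*<t_2$ and $I(Y_{\tau^*})=1$. By Theorem \ref{exit}, the share of this plan has the asserted property before $\tau^*$.

\emph{General plans.} For a plan without reinvestment, put $\tau_q=\inf\{t:A_t>q\}\wedge T$. Before $\tau_q$ we have $A_t\leq q$. After $\tau_q$, the inequality $c_t>q$ is equivalent to $A_T>q$. Fubini's theorem in (\ref{H}) therefore gives
$$H_T=\int_0^\infty\!\!\int_0^\infty\eta_tY_{t\wedge\tau_q}1_{\{c_t>q\}}\,dt\,dq.$$
It follows that
\begin{align}
C_1a_0-J_\ell(c)-yx_0&\leq\int_0^\infty\E\int_0^\infty\eta_t\big(1_{\{q<C_1\}}-Y_{t\wedge\tau_q}\big)1_{\{c_t>q\}}\,dt\,dq\nonumber\\
&\leq a_0\{C_2(1-y)+(C_1-C_2)v(0,y)\}.\label{levels}
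\end{align}
For $q<C_2$ we used $c>q$ and $\E Y_{t\wedge\tau_q}\geq y$. For $C_2<q<C_1$ we used (\ref{v}). For $q>C_1$ the integrand is nonpositive. Equality holds for the plan that buys the annuity $C_2$ at once and adds $C_1-C_2$ times the plan of the first step. So this plan is a minimizer.

Every minimizer gives equality in (\ref{levels}). Then $H$ is a martingale, $\tau_q=0$ for $q<C_2$ because $\nu>0$, and $c\leq C_1$. For almost every $q\in(C_2,C_1)$, the time $\tau_q$ is optimal in (\ref{v}), so $\tau_q\geq\tau^*$. For these $q$, the indicator $1_{\{c_u>q\}}$ attains the maximum that defines $g(Y_{u\wedge\tau_q})$, almost everywhere. On $\{t<\tau^*\}$ we obtain
\begin{align}
Y_tM_t&=\int_{C_2}^{C_1}\E\Big[\int_t^\infty\eta_uY_{u\wedge\tau_q}1_{\{c_u>q\}}du\,\Big|\,\mathcal F_t\Big]dq\nonumber\\
&=-(C_1-C_2)N(t)Y_t\,v_y(t,Y_t).\nonumber
\end{align}
The second equality is the argument for (\ref{envelope}), applied conditionally to $\tau_q$, which remains optimal at time $t$. So before $\tau^*$ the fund is $C_1-C_2$ times the fund of the first step, and the two shares agree almost everywhere. This proves the claim about minimizers.

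Finally, a plan without reinvestment that dominates a minimizer, with the same initial fund, is itself a minimizer. It therefore cannot obey the raised bound.
\end{proof}

\section{Numerical Results}
We evaluate the formulas for the parameters of \cite{Da}. These are $r=0.03$, $\mu=0.08$, and the Gompertz--Makeham force of mortality
$$0.00055845+0.00002567\times1.1011^{\text{age}}.$$
Table \ref{tab} gives the minimum share for $L=\infty$, and the yearly waste (\ref{waste2}) of a fund with $40\%$ in the risky asset. The waste of a fund held entirely in the riskless asset, as on the two absorbing curves of \cite{Da}, is the whole mortality credit in the first row.

\begin{table}[h]
\centering
\caption{Minimum equity share and yearly waste, in percent}\label{tab}
\vspace{0.2cm}
\begin{tabular}{lcccc}
\hline
Age & 60 & 65 & 70 & 75\\
\hline
Force of mortality & 0.89 & 1.40 & 2.23 & 3.57\\
Minimum share $2\nu/(\mu-r)$ & 35 & 56 & 89 & 143\\
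Waste $w/X$ for $\pi=0.4$ & 0 & 0.11 & 0.68 & 1.85\\
\hline
\end{tabular}
\end{table}

Without borrowing, $L=1$. The force of mortality reaches $b/2$ at age $71.2$ and $b$ at age $78.5$. By Corollary \ref{optimal}, an optimal fund that cannot yet buy the target is entirely in the risky asset after the first of these ages, and is empty after the second. This holds for every loss. A more risk averse retiree can reduce her exposure by buying annuities, but at these ages she does not do so by holding the riskless asset.

\section{Conclusions}
Under nondecreasing mortality, with no bequest motive and with discounting at the rates that price the annuities, a retiree who keeps a fund should hold at least the share $\min\{L,2\nu_t/(\mu-r)\}$ in the risky asset. The cost of holding less is at least the explicit amount (\ref{waste}), and one construction recovers it for all convex losses while keeping the guarantee. Theorem \ref{subjective} extends the bound to subjective discounting under withdrawal limits and monotonicity conditions.

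Sharpness and the result for all-or-nothing plans are proved only for $L=\infty$ and a finite last date, and sharpness only among plans without reinvestment. We have not shown that the bound is sharp for a given finite $L$. The change of clock uses the continuity of prices, so the corresponding bound in a market with jumps remains to be found.

\section{Appendix}
\textbf{Proof of Proposition \ref{exist}.}
If $c\geq A$, take $Q_1=D=0$, $s_t=\int_0^t\alpha_0\,du$ and $Q_2=N(s)-N(t)$. Then $h=h_0$ and $dQ_2=(e-hQ_2)dt$, as required. In the other case, $M$ is bounded away from zero. So $\int_0^T\pi^2dt<\infty$, and $j$ is integrable along almost every path.

\medskip
\emph{Step 1. A local solution.} Let $d\Xi=-\Xi_-N\,dA/M_-$ with $\Xi_0=1$. At a jump, $\Xi/\Xi_-=M/M_-$. Hence $\Xi$ is bounded away from zero, and $M/\Xi$ is continuous. In the unknowns $(Q_1,Q_2,D/\Xi)$, System (\ref{system}) is an ordinary differential equation on the open set $\{D/\Xi<M/\Xi\}$.

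We modify its right side in three ways. We evaluate it at the positive parts of the unknowns. We define $s$ by $N(s)=\min\{N(0),N+Q_1+Q_2\}$, so that $0\leq s\leq t$ and $e\geq0$. In the formula
$$\lambda_1=h+k(s)\,jN\,\frac{2M-D}{(M-D)^2}\cdot\frac D{Q_1},$$
we replace $D/Q_1$ by $\min\{D/Q_1,A\}$.

The functions $\min\{D,AQ_1\}$ and $\min\{D^2/Q_1,AD\}$ are Lipschitz on the closed positive quadrant. So the modified right side is locally bounded and locally Lipschitz in the unknowns, with constants that are at most a path-dependent multiple of $1+j_t$. Picard iteration gives a unique maximal solution, which is adapted.

\medskip
\emph{Step 2. The modifications are inactive.} Each unknown has a nonnegative derivative when it is nonpositive, so all three stay nonnegative. The linear form of the equations gives $Q_i=[1]_i$. Since $dO\geq0$ and $A$ is nondecreasing, it also gives
$$0\leq D\leq[A-c]_1\leq AQ_1-K_1\leq AQ_1.$$
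Thus $\lambda_1$ is unchanged. The sum $\Sigma=N+Q_1+Q_2$ then satisfies $d\Sigma=-h\Sigma\,dt$. Hence $\Sigma\leq N(0)$ and $N(s)=\Sigma$. Differentiating this identity gives $ds=\alpha\,dt$. So (\ref{system}) and (\ref{invariant}) hold as long as the solution exists.

\medskip
\emph{Step 3. The solution reaches $T$.} The unknowns are bounded, so it remains to keep $\hat M$ away from zero. From (\ref{M2}), (\ref{weights}) and (\ref{system}),
$$d\hat M=\{mM+\lambda_1D+h_0N(A-c)\}dt+\sigma\pi M\,dB-\frac{\hat M_-}{M_-}\,dO.$$
Let $\zeta_n$ be the first time at which $\hat M\leq1/n$, or $T$ if there is none, and let $\zeta=\lim\zeta_n$. Since $\alpha\geq\alpha_0\rho$, we have $h_0/\hat M\leq h/M$. It\^o's formula on $[0,\zeta_n]$ gives
$$d\log\hat M\geq\sigma\pi\rho\,dB-\Big\{\tfrac12\sigma^2\pi^2\rho^2+\frac{(hN+e)c}{M}\Big\}dt+d\log\Xi.$$
Here $e\leq\eta$, and $\int_0^\zeta h\,dt\leq\log\{N(0)/N(T)\}$ because $s\leq T$. By (\ref{coef}),
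$$\int_0^\zeta\pi^2\rho^2dt=\int_0^\zeta\{\pi^2+\lp^2(\alpha-\alpha_0)\}dt\leq\int_0^T\pi^2dt+\lp_T^2\,T<\infty.$$
So the stochastic integral of $\sigma\pi\rho1_{\{t<\zeta\}}$ has continuous paths on $[0,T]$. Almost surely, $\log\hat M$ is therefore bounded below on $[0,\zeta_n]$, uniformly in $n$. Hence $\zeta_n=T$ for large $n$, and $\rho$ is bounded. The integrability of $\lambda_1$ and $\lambda_2$ follows from that of $j$. \qed

\end{document}
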